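# Posterior Maximization Settles as Early as Any Learner, up to a Constant, on Totally Bounded Classes: A General Hannan–Quinn Principle

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how many examples are lost when a Bayesian network structure, or one of any finite set of models, must be chosen by maximizing a posterior probability. The settling time of a procedure is the sample size from which, with high probability, it never errs again. Suppose that the class of densities is totally bounded in $L^1$. We prove that for every procedure with finite settling times there is one prior, independent of the sample size, whose posterior settles within a universal constant factor of that procedure at every density in the class. We then obtain a general Hannan–Quinn principle. If some procedure is correct with probability $3/4$ at each sample size beyond $\nu(f)$, then some strongly consistent posterior settles after $O(\nu(f)\log\log\nu(f))$ examples, and the iterated logarithm cannot be reduced in general. Versions for countable unions of totally bounded classes cover faithful networks with discrete and continuous variables of unknown smoothness. For two binary variables and a continuous conditioning variable with Lipschitz dependence, the exact order of the iterated-logarithm factor is its square root, and a posterior attains it. The priors come from a fixed-point argument and need not give decomposable scores.

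**Keywords:** posterior probability; strong consistency; Hannan–Quinn principle; sample complexity; continuous variables; Bayesian network

## 1. Introduction

This paper compares posterior maximization with all other ways of learning a Bayesian network structure from examples.

A Bayesian network (BN) describes conditional independence (CI) relations among $N$ variables by a directed acyclic graph (DAG). To learn it in a Bayesian manner, we give each structure $i$ a prior probability $p_i$ and a prior $W_i$ over the densities $f$ that factorize according to $i$. Given examples $x^n=(x_1,\dots,x_n)$, we compute

$$g_i^n(x^n):=\int\prod_{k=1}^n f(x_k)\,W_i(df),\qquad \pi_n(i):=\frac{p_i\,g_i^n(x^n)}{\sum_j p_j\,g_j^n(x^n)},\tag{1}$$

and choose a structure that maximizes $\pi_n(i)$.

Consider first two binary variables with covariance $\Delta$. The usual smooth priors charge $\frac12\log n$ for the edge between them, so the edge is found after order $\Delta^{-2}\log(1/|\Delta|)$ examples. A charge of order $\log\log n$, as proposed by Hannan and Quinn [1], reduces this to order $\Delta^{-2}\log\log(1/|\Delta|)$. Suzuki [2] showed that the smaller charge still gives strongly consistent CI decisions for discrete variables. He also proposed versions of both scores for continuous variables, based on mixtures of histograms.

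Two questions remain. First, the Hannan–Quinn score is obtained by editing a penalty, and it is not clear that a posterior can be equally fast in general. Second, the consistency statements of [2] cannot hold for all densities: Sutherland [3] proved that CI has no pointwise consistent test even among bounded densities (see also [4]). On the classes where learning is possible, the fastest known tests use statistics that look quite unlike (1) [5]. Does the form (1) cost anything there?

We prove that on any class that is totally bounded in $L^1$, it costs at most a universal constant. Take any procedure that, under $f$, is correct from $\tau(f)$ examples onward with probability $3/4$. Then there is a single prior for which posterior maximization does the same from $C\tau(f)$ examples onward, for all $f$ simultaneously (Theorem 1). The constant does not depend on the class, the number of variables or the number of structures. No positivity, likelihood-ratio or entropy-rate condition is needed.

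Our second contribution is a Hannan–Quinn principle that does not mention parameters or penalties. On such classes, any weakly consistent procedure can be replaced by a strongly consistent posterior at the cost of an iterated logarithm in the sample size (Theorem 3). This factor is necessary for two binary variables. In a Lipschitz CI problem with a continuous conditioning variable, its square root is necessary and sufficient (Theorem 5).

Several earlier results are close to ours. Robbins [6] reached the iterated-logarithm boundary with mixtures in parametric problems, and van der Pas and Grünwald [7] obtained the Hannan–Quinn rate for two nested exponential families with the switch criterion. Ghosal, Lember and van der Vaart [8] gave sufficient conditions for consistent nonparametric Bayes factors. Aragam [9] proved consistency of a greedy search based on posterior odds for BNs with positive Lipschitz conditional densities; his priors, unlike ours, are decomposable. Ritov *et al.* [10] and Kleijn [11] showed that a posterior inherits the behavior of an estimator or test outside a set of prior probability zero. Hoffmann, Rousseau and Schmidt-Hieber [12] obtained optimal contraction rates from priors that change with $n$. D. Ryabko [13] showed that Bayesian mixtures suffice for asymptotic prediction whenever any predictor does. To our knowledge, a comparison of one fixed prior with an arbitrary selection procedure, at every density and all later sample sizes, is new.

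Section 2 gives the definitions and tools. Section 3.1 proves the comparison theorem, Section 3.2 derives the Hannan–Quinn principle, Section 3.3 applies both to BNs, and Section 3.4 determines two exact borders. Section 4 concludes. The main construction is in the Appendix.

## 2. Preliminaries

### 2.1. Structures, Priors and Settling Times

Let $\mu$ be a $\sigma$-finite Borel measure on a Borel set $\mathcal X\subseteq\mathbb R^N$. Let $\mathcal D$ be the set of probability densities w.r.t. $\mu$, which is a complete separable metric space under $\|f-f'\|:=\int|f-f'|\,d\mu$. These are the generalized densities of [2], so discrete variables are included. We fix a jointly measurable version of $(f,x)\mapsto f(x)$. We write $P_f$ and $E_f$ for i.i.d. sampling from $f$, and $f^n$ for the density of $n$ examples.

A learning problem consists of a class $\mathcal P\subseteq\mathcal D$ and a map $\kappa$ from $\mathcal P$ onto a finite set $I$ of structures. A *prior* consists of probabilities $p_i$ and Borel probability measures $W_i$, where $W_i$ is carried by the closure of $\{f\in\mathcal P:\kappa(f)=i\}$. For BNs, every density in this closure factorizes according to $i$ (Section 3.3). A prior never depends on $n$. For all priors constructed below, the denominator in (1) is positive $P_f$-almost surely for every $f\in\mathcal P$.

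A set of densities is *totally bounded* if, for every $\epsilon>0$, finitely many balls of radius $\epsilon$ cover it. Examples are all distributions on a finite set and Hölder balls on a cube. We call $\mathcal P$ *$\sigma$-totally bounded* if it is the union of totally bounded sets $\mathcal P_1\subseteq\mathcal P_2\subseteq\cdots$. We then fix such a sequence and put $\rho(f):=\min\{k:f\in\mathcal P_k\}$. If $\mathcal P$ is itself totally bounded, we take $\rho\equiv1$.

A *procedure* $T$ is a sequence of measurable maps $T_n:\mathcal X^n\to I$. Define

$$\nu_T(f):=\min\{m\ge1:\ P_f(T_n=\kappa(f))\ge3/4\ \text{ for every } n\ge m\},$$

$$\tau_T(f):=\min\{m\ge1:\ P_f(T_n=\kappa(f)\text{ for every }n\ge m)\ge3/4\},$$

with $\min\emptyset=\infty$. Weak consistency makes $\nu_T$ finite, and strong consistency makes the *settling time* $\tau_T$ finite. For a prior and $0<\delta\le1/4$, define

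$$\tau_\delta(f):=\min\{m\ge1:\ P_f(\pi_n(\kappa(f))\ge1-\delta\text{ for every }n\ge m)\ge1-\delta\}.$$

The settling time of posterior maximization is at most $\tau_\delta(f)$. We call the posterior *strongly consistent* if $\pi_n(\kappa(f))\to1$ almost surely under every $f\in\mathcal P$.

Throughout, $0<\delta\le1/4$, $\ell(x):=\log\log(x+16)$, and $C$ denotes a universal constant that may change from line to line.

### 2.2. Tools

A *run* of a rule is its evaluation on a fresh block of examples. The *vote* of several values is the most frequent one, with ties broken by a fixed order. Suppose that each of $r$ runs is wrong with probability $\varepsilon$. A wrong vote requires at least $r/2$ wrong runs, so the union bound and Hoeffding's inequality give

$$P(\text{wrong vote})\le(4\varepsilon)^{r/2}\quad(r\text{ even}),\qquad P(\text{wrong vote})\le e^{-r/8}\quad(\varepsilon\le1/4).\tag{2}$$

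**Proposition 1** ([14])**.** *Let $\mathcal K$ be a nonempty compact convex subset of a Hausdorff topological vector space. Let $\varphi:\mathcal K\times\mathcal K\to\mathbb R$ be lower semicontinuous in its first argument and concave in its second. If $\varphi(a,a)\le c$ for all $a$, then some $a^*$ satisfies $\varphi(a^*,a)\le c$ for all $a$.*

**Proposition 2** ([15], Chapter 8)**.** *For finite nonnegative Borel measures on a complete separable metric space, the weak topology is generated by the bounded Lipschitz metric. A uniformly tight family with bounded total mass is relatively compact. The integral of a nonnegative lower semicontinuous function is lower semicontinuous in the measure.*

## 3. Contributions

### 3.1. Comparison with an Arbitrary Procedure

**Theorem 1.** *Let $\mathcal P$ be totally bounded, and let $T$ be a procedure with $\tau_T(f)<\infty$ for all $f\in\mathcal P$. For each $\delta$ there is a prior such that*

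$$\tau_\delta(f)\le C\log(1/\delta)\,\tau_T(f)\qquad\text{for every }f\in\mathcal P.$$

The proof has two parts. The error probabilities of $T$ need not be summable, even along $n=2^t$. We first show that a constant factor in the sample size makes them so.

**Lemma 1.** *For $t\ge1$ and $n=2^{t+13}$, let $S_t(x^n)$ be the vote of the $n$ values $T_{2^t}(x_k,\dots,x_{k+2^t-1})$, $k=1,\dots,n$, with indices taken modulo $n$. If $u\ge1$ and $2^u\ge\tau_T(f)$, then*

$$\sum_{t\ge u}P_f(S_t\ne\kappa(f))\le\frac1{64}.$$

**Proof.** Put $i=\kappa(f)$, and let $F$ be the event that $T_{2^s}=i$ for all $s\ge u$. Let $M_0:=P_f(F)\ge3/4$. For $s\ge1$, let $M_s$ be the conditional probability of $F$ given the first $2^s$ examples. The martingale differences $D_s:=M_s-M_{s-1}$ are centered and satisfy $\sum_sE_fD_s^2\le1/4$. For $t\ge u$, we have $M_t\le\mathbf 1\{T_{2^t}=i\}$ almost surely.

Fix $t\ge u$, and denote the average over the $n$ windows by a bar. If $S_t\ne i$, at most half of the windows give $i$. Then $\overline M_t\le1/2$, and hence $|\sum_{s\le t}\overline D_s|\ge1/4$.

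The function $D_s$ depends only on the first $2^s$ entries of a window. These overlap the first $2^s$ entries of fewer than $2^{s+1}$ windows, so

$$E_f\overline D_s^{\,2}\le\frac{2^{s+1}}nE_fD_s^2=2^{-12}\,2^{s-t}E_fD_s^2 .$$

Since $\sum_{k\ge0}2^{-k/2}\le4$, the Chebyshev and Cauchy–Schwarz inequalities give

$$P_f(S_t\ne i)\le16\cdot4\sum_{s\le t}2^{(t-s)/2}E_f\overline D_s^{\,2}\le2^{-6}\sum_{s\le t}2^{-(t-s)/2}E_fD_s^2 .$$

The sum over $t$ is at most $2^{-6}\cdot4\cdot\frac14$. □

The second part turns rules with summable errors into a prior.

**Lemma 2.** *Let $S_t:\mathcal X^{n_t}\to I$, $t\ge1$, be measurable, with $n_{t+1}\ge2n_t$. Let $1\le\gamma_1\le\gamma_2\le\cdots$ be powers of two. Suppose that each $f\in\mathcal P$ is assigned an index $u(f)\ge1$ such that*

$$\sum_{t\ge u(f)}\gamma_t\,P_f(S_t\ne\kappa(f))\le\frac1{16},\tag{3}$$

*and that $\{f\in\mathcal P:\gamma_{u(f)}\le c\}$ is totally bounded for every $c$. Then for each $\delta$ there is a prior such that*

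$$\tau_\delta(f)\le C\log(1/\delta)\,n_{u(f)}\qquad\text{for every }f\in\mathcal P.$$

*If $\gamma_t\to\infty$, its posterior is also strongly consistent.*

The difficulty is that a density that settles early must outweigh nearby densities of other structures that settle later. These must in turn outweigh others, possibly without end. We measure the depth of this alternation at $f$ by the expected number of disagreements between successive rules, and we estimate that number from the examples. The estimate determines a *bid* for the currently preferred structure. The true structure promptly receives a bid far larger than the expected total of all wrong bids. Proposition 1 then produces a prior whose posterior follows the bids (see the Appendix for the proof).

**Proof of Theorem 1.** Apply Lemma 2 to the rules of Lemma 1, with $\gamma_t=1$ and with $u(f)$ the least $u\ge1$ such that $2^u\ge\tau_T(f)$. Then $n_{u(f)}\le2^{14}\tau_T(f)$. □

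The guarantee in Theorem 1 holds with probability $1-\delta$. An arbitrarily slowly growing factor gives convergence with probability one as well, and it permits larger classes.

**Theorem 2.** *Let $\mathcal P$ be $\sigma$-totally bounded, let $\tau_T$ be finite on $\mathcal P$, and let $\psi:[1,\infty)\to[1,\infty)$ be nondecreasing and unbounded. Put $m(f):=\max\{\tau_T(f),\rho(f)\}$. For each $\delta$ there is a prior with a strongly consistent posterior such that*

$$\tau_\delta(f)\le C\log(1/\delta)\,m(f)\,\psi(m(f))\qquad\text{for every }f\in\mathcal P.$$

**Proof.** Let $u=u(f)$ be the least $u\ge1$ with $2^u\ge m(f)$. Put $k_t:=\lfloor\psi(2^{t-1})\rfloor$ and $\gamma_t:=2^{k_t-1}$, so that $\gamma_t\to\infty$. Let $\varepsilon_t$ be the error probability of the rule $S_t$ in Lemma 1, and replace that rule by the vote of $2k_t$ runs. By (2), for $t\ge u$ the new error probability is at most

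$$(4\varepsilon_t)^{k_t}\le4\varepsilon_t\,16^{1-k_t}\le4\varepsilon_t/\gamma_t.$$

Thus (3) holds. A bound on $\gamma_{u(f)}$ bounds $\rho(f)$, which gives the required total boundedness. Finally, $n_u=2k_u2^{u+13}\le2^{15}m(f)\psi(m(f))$, and Lemma 2 applies. □

### 3.2. The Hannan–Quinn Principle for Posterior Probabilities

We now start from a procedure that is only required to be correct at each sample size separately.

**Theorem 3.** *Let $\mathcal P$ be $\sigma$-totally bounded, and let $\nu_T$ be finite on $\mathcal P$. Put $m(f):=\max\{\nu_T(f),\rho(f)\}$, so that $m=\nu_T$ if $\mathcal P$ is totally bounded. For each $\delta$ there is a prior with a strongly consistent posterior such that*

$$\tau_\delta(f)\le C\log(1/\delta)\,m(f)\,\ell(m(f))\qquad\text{for every }f\in\mathcal P.$$

**Proof.** Let $S_t$ be the vote of $\lceil56\log(t+1)\rceil$ runs of $T_{2^t}$, and let $u(f)$ be the least $u\ge1$ with $2^u\ge m(f)$. By (2), for $t\ge u(f)$ the error probability is at most $(t+1)^{-7}$, and hence

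$$P_f(S_t\ne\kappa(f))\le\tfrac1{16}(t+1)^{-3}.\tag{4}$$

Therefore, (3) holds with $\gamma_t:=2^{\lfloor\log_2t\rfloor}\le t$. Again $\gamma_t\to\infty$, and a bound on $\gamma_{u(f)}$ bounds $\rho(f)$. Since $n_{u(f)}\le Cm(f)\ell(m(f))$, the claim follows from Lemma 2. □

### 3.3. Bayesian Networks with Continuous Variables

Let $\mu$ be a product of $N$ probability measures, one for each variable. For disjoint sets $A,B,S$ of variables, put

$$d_{A,B,S}(f):=\|f_{A\cup B\cup S}-f_{A\cup S}\,f_{B|S}\|,$$

which vanishes exactly when $A$ and $B$ are conditionally independent given $S$. For two densities $f$ and $h$, the triangle inequality gives

$$\|f_{A\cup S}f_{B|S}-h_{A\cup S}h_{B|S}\|\le\|f-h\|+\|h_Sf_{B|S}-h_{B\cup S}\|\le3\|f-h\|.$$

Consequently,

$$|d_{A,B,S}(f)-d_{A,B,S}(h)|\le4\|f-h\|.\tag{5}$$

In particular, CI is preserved under $L^1$ limits, as is known [16]. So the densities that factorize according to a given DAG form a closed set.

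Let $\mathcal A_1,\mathcal A_2,\dots$ be finite partitions of $\mathcal X$ into cells of positive measure, and let $f_{[k]}$ be the average of $f$ on the cells of $\mathcal A_k$. Fix any positive sequence $\omega_k\to0$. A density is *faithful* if its CI relations are exactly those of some DAG. Let $\mathcal P(\omega)$ be the class of faithful densities with $\|f-f_{[k]}\|=O(\omega_k)$. Let $\kappa(f)$ be the Markov equivalence class of the DAG, and let $\rho(f)$ be the least positive integer $j$ such that $\|f-f_{[k]}\|\le j\omega_k$ for all $k$.

For dyadic partitions of a cube and $\omega_k=1/k$, this class contains the faithful Hölder densities of every positive exponent. Its members may also vanish, jump or be unbounded.

**Theorem 4.** *Weakly consistent procedures exist on $\mathcal P(\omega)$. For each such procedure $T$ and each $\delta$, there are $p_i$ and $W_i$, with $W_i$ carried by densities that factorize according to $i$, for which the conclusions of Theorem 3 hold. Moreover, Theorem 2 applies to $\mathcal P(\omega)$, and Theorem 1 applies to each subclass $\{\rho\le j\}$, with priors of the same kind.*

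**Proof.** For every $k$, the set $\{\rho\le j\}$ lies within $j\omega_k$ of the compact simplex of histograms on $\mathcal A_k$. It is therefore totally bounded. The statement about $W_i$ follows from (5).

It remains to exhibit one procedure. Choose $k=k(n)\to\infty$ with $|\mathcal A_k|/n\to0$. Let $\hat f$ be the empirical histogram on $\mathcal A_k$, and put $\theta_n:=(\omega_k+\sqrt{|\mathcal A_k|/n})^{1/2}$. Then

$$E_f\|\hat f-f\|\le\rho(f)\omega_k+\sqrt{|\mathcal A_k|/n}\le\rho(f)\theta_n^2 .$$

Accept a CI statement if $d_{A,B,S}(\hat f)\le\theta_n$. By (5), Markov's inequality and $\theta_n\to0$, all of these finitely many decisions are correct with probability tending to one. Output the structure that has exactly the accepted statements, or a fixed structure if there is none. □

### 3.4. Two Exact Borders

Let $X,Y\in\{-1,1\}$. We consider two problems, each with two structures.

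**(D)** The class contains all distributions of $(X,Y)$, and we decide whether $X\perp\!\!\!\perp Y$. Put $\Delta(f):=|\mathrm{Cov}(X,Y)|$ and

$$v(\Delta):=\Delta^{-2}\,\ell(1/\Delta).$$

**(C)** There is a third variable $Z\in[0,1]$, and we decide whether $X\perp\!\!\!\perp Y\,|\,Z$. The class contains all distributions for which the density of $Z$, $E[X|Z=z]$, $E[Y|Z=z]$ and $c(z):=\mathrm{Cov}(X,Y|Z=z)$ are 1-Lipschitz in $z$. Put $\Delta(f):=(\int_0^1c(z)^2dz)^{1/2}$ and

$$v(\Delta):=\Delta^{-5/2}\sqrt{\ell(1/\Delta)}.$$

In both problems, independence is equivalent to $\Delta(f)=0$. Both classes are totally bounded, the second by the Arzelà–Ascoli theorem. Let $f_0$ be the uniform distribution.

**Theorem 5.** *In each of (D) and (C), the following hold.*

1. *For each $\delta$ there is a prior with a strongly consistent posterior such that $\tau_\delta(f)\le C\log(1/\delta)$ if $\Delta(f)=0$, and $\tau_\delta(f)\le C\log(1/\delta)\,v(\Delta(f))$ otherwise.*
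2. *Every procedure $T$ with $\tau_T(f_0)<\infty$ satisfies $\tau_T(f)\ge v(\Delta(f))/4$ along a sequence of densities with $0<\Delta(f)\to0$.*

The exponent $5/2$ corresponds to the fixed-sample rate $n^{-2/5}$ of Neykov, Balakrishnan and Wasserman [5], and our rule for (C) is a variant of their binned test. The lower bound follows the idea of Farrell [17], combined with Ingster's random-sign mixtures [18].

**Proof of 1.** In (D), the empirical covariance has mean absolute error at most $3/\sqrt n$. Declare dependence if its absolute value exceeds $12/\sqrt n$. By Markov's inequality, $\nu_T(f)=1$ if $\Delta=0$, and $\nu_T(f)\le577\Delta^{-2}$ otherwise. Theorem 3 gives the claim.

In (C), let $A$ be a large constant, and put

$$m:=2^t,\qquad k:=\lceil Am^{3/2}\sqrt{\log(t+1)}\rceil,\qquad n_t:=16mk.$$

Divide $[0,1]$ into $m$ equal bins. A 1-Lipschitz density on $[0,1]$ is at least $1/2$. By the Chernoff bound, every bin therefore receives at least $4k$ of the $n_t$ examples, except with probability at most $me^{-k}$. In the exceptional case, $S_t$ declares independence.

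In an infinite sample, the first $4k$ examples of the bins are independent and follow the conditional distributions given their bins. Split those of bin $j$ into two groups of $k$ pairs, and average $(X-X')(Y-Y')/2$ over each group. The two averages are $c_j+\xi_j$ and $c_j+\xi_j'$, where $c_j$ is the covariance of $X$ and $Y$ given the bin. The errors $\xi_j,\xi_j'$ are independent, centered and sub-Gaussian with variance parameter $4/k$.

The law of total covariance gives $|c_j-c(z)|\le m^{-1}+m^{-2}$ on bin $j$. Hence $D:=(m^{-1}\sum_jc_j^2)^{1/2}$ satisfies $|D-\Delta|\le2/m$. Let $S_t$ declare dependence if

$$V:=\frac1m\sum_j(c_j+\xi_j)(c_j+\xi_j')>\frac{12}{m^2}.$$

The Bernstein and Hoeffding inequalities ([19], Chapter 2) give, for a universal $a>0$,

$$P\Big(\Big|\sum_j\xi_j\xi_j'\Big|>\frac1m\Big)\le2e^{-a\min\{k^2/m^3,\;k/m\}},\qquad P\Big(\Big|\sum_jc_j(\xi_j+\xi_j')\Big|>D\Big)\le2e^{-ak/m}.$$

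Outside these events, $|V-D^2|\le m^{-2}+D/m$. This gives $V\le7/m^2$ if $\Delta=0$, and $V\ge29/m^2$ if $\Delta\ge8/m$.

Both $k^2/m^3$ and $k/m$ are at least $A\log(t+1)$. For a large universal $A$, (4) therefore holds for all $t$ if $\Delta=0$, and for $2^t\ge8/\Delta$ otherwise. At the first such $t$ we have $n_t\le Cv(\Delta)$. Lemma 2 with $\gamma_t=2^{\lfloor\log_2t\rfloor}$ gives the claim. □

**Proof of 2.** For each $k\ge1$ we define a finite family of densities with a common value $\Delta_k$ of $\Delta$. Let $Q_k$ be the uniform mixture of their sampling distributions, and put $P_0:=P_{f_0}$.

In (D), take the single density $f_0\cdot(1+\Delta_kxy)$ with $\Delta_k=2^{-k^2}$. The likelihood ratio of $n$ examples has second moment $(1+\Delta_k^2)^n\le e^{\chi_k(n)}$ under $P_0$, where $\chi_k(n):=n\Delta_k^2$.

In (C), use $m=2^{k^2}$ equal bins, and let $\phi_j$ be the tent function with slopes $\pm1$ supported on bin $j$. Take the densities $f_0\cdot(1+xy\sum_j\eta_j\phi_j(z))$ with $\eta\in\{-1,1\}^m$. They belong to the class and have $\Delta_k=1/(\sqrt{12}\,m)$. With independent uniform signs $\eta,\eta'$, the second moment is

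$$E\Big(1+\frac{\Delta_k^2}m\sum_j\eta_j\eta_j'\Big)^n\le\exp\frac{n^2\Delta_k^4}{2m}\le e^{\chi_k(n)},\qquad\chi_k(n):=2n^2\Delta_k^5 .$$

In both cases, the Cauchy–Schwarz inequality shows that every event $F$ determined by $n$ examples satisfies

$$Q_k(F)^2\le P_0(F)\,e^{\chi_k(n)}.\tag{6}$$

Put $b_k:=\lfloor v(\Delta_k)/4\rfloor$. We have $\Delta_k/\Delta_{k-1}=2^{1-2k}$ and $\ell(1/\Delta_k)=(2+o(1))\log k$. Hence $\chi_k(b_{k-1})\to0$, and $\chi_k(b_k)\le\log k$ for large $k$.

Let $\sigma$ be the first $n\ge\tau_T(f_0)$ at which $T_n$ declares dependence, so that $P_0(\sigma<\infty)\le1/4$. Suppose that, for all large $k$, every member of the $k$th family has $\tau_T\le b_k$. Then $Q_k(\sigma\le b_k)\ge3/4$, whereas (6) gives $Q_k(\sigma\le b_{k-1})\le1/2+o(1)$. Thus $Q_k(b_{k-1}<\sigma\le b_k)\ge1/5$ for large $k$. Applying (6) again,

$$P_0(b_{k-1}<\sigma\le b_k)\ge\frac1{25k}.$$

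These events are disjoint and $\sum_k1/k=\infty$, which is a contradiction. □

In (D), one procedure has $\nu_T=O(\Delta^{-2})$, while every posterior that settles at $f_0$ needs order $\Delta^{-2}\ell(1/\Delta)$ examples along a sequence. Hence the factor $\ell$ in Theorem 3 cannot be reduced in general.

## 4. Concluding Remarks

We obtained two main results. First, on a totally bounded class, the settling times of any procedure are matched by posterior maximization under one prior, at all densities at once and up to a universal constant. Any improvement in the settling times of BN learning on such a class is therefore also available through a marginal likelihood.

Second, the Hannan–Quinn principle holds for posterior probabilities on these classes, whether the variables are discrete or continuous. Passing from weak consistency to a strongly consistent posterior costs at most an iterated logarithm. The full factor is needed in (D), and only its square root in (C).

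The results have three limitations. The prior depends on the procedure being matched and on $\delta$. It is shown to exist, but we give no efficient algorithm, and its score need not decompose into local scores. Finally, we do not know whether Theorem 1 holds without total boundedness.

## Appendix: Proof of Lemma 2

### A.1. From Bids to a Prior

Fixed-point arguments have been used before to turn an inequality that holds on average into one that holds everywhere, notably by Levin [20] and, for coverage of credible sets, by Müller and Norets [21]. We apply this idea to a maximal inequality. Let $\Theta:=I\times\mathcal D$, with the discrete metric on $I$.

**Lemma 3.** *For $i\in I$ and $n\ge1$, let $R_n(i)\ge0$ be a bounded measurable function of $x^n$, nondecreasing in $n$, with limit $R_\infty(i)$. Let $\lambda:\Theta\to(0,\infty]$ be bounded away from zero, have compact sublevel sets, and satisfy*

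$$\lambda(j,f)\ge\sum_{i\ne j}E_fR_\infty(i).$$

*Suppose that $\Theta_0:=\{\lambda<\infty\}$ is nonempty. Then there is a probability measure on $\Theta_0$ whose posterior, for every $(i,f)\in\Theta_0$, is defined $P_f$-almost surely and satisfies*

$$E_f\Big[\sup_nR_n(i)\,(1-\pi_n(i))^2\Big]\le4\lambda(i,f).\tag{7}$$

**Proof.** We first prove an averaged inequality. For a finite measure $\Pi$ on $\Theta$, let $G_i:=\int_{\{i\}\times\mathcal D}P_f\,d\Pi$. Let $q_i^n$ be the density of $G_i$ on $n$ examples, so that $\pi_n(i)=q_i^n/\sum_jq_j^n$. Where the denominator vanishes, set $1-\pi_n(i):=0$. Write $V_i[\Pi]$ for the supremum in (7), and put $G_{-i}:=\sum_{j\ne i}G_j$.

For $z>0$ and $0<y<1$, let $\sigma_{y,z}$ be the first $n$ with $R_n(i)>z$ and $1-\pi_n(i)>y$. On $\{\sigma_{y,z}=n\}$ we have $yq_i^n\le\sum_{j\ne i}q_j^n$. Integrating and summing over $n$ gives

$$y\,G_i(\sigma_{y,z}<\infty)\le G_{-i}(\sigma_{y,z}<\infty)\le G_{-i}(R_\infty(i)>z).$$

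Also,

$$V_i[\Pi]\le\int_0^\infty\!\!\int_0^12y\,\mathbf 1\{\sigma_{y,z}<\infty\}\,dy\,dz.$$

Hence $\int V_i[\Pi]\,dG_i\le2\int R_\infty(i)\,dG_{-i}$. Summing over $i$, we obtain

$$\int E_fV_i[\Pi]\;d\Pi(i,f)\le2\int\lambda\,d\Pi.\tag{8}$$

Next, let $\mathcal K$ be the convex set of nonnegative measures $\Pi$ with $\int\lambda\,d\Pi\le1$. These measures have bounded mass, and they are uniformly tight because $\Pi(\lambda>c)\le1/c$. Since $\lambda$ is lower semicontinuous, Proposition 2 shows that $\mathcal K$ is weakly compact.

Choose $\Pi_0\in\mathcal K$ with an atom at each point of a countable dense subset of $\Theta_0$. The set where the mixture density of $\Pi_0$ on $n$ examples vanishes is null under each atom. By $L^1$ approximation, it is $P_f$-null for every $(i,f)\in\Theta_0$. So the posterior of $\Pi_0+\Pi$ is defined $P_f$-almost surely.

Let $V_i^m$ be $V_i$ with the supremum restricted to $n\le m$; it is bounded. For $\Pi,\Pi'\in\mathcal K$, define

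$$\varphi_m(\Pi,\Pi'):=\int E_fV_i^m[\Pi_0+\Pi]\;d\Pi'(i,f).$$

This is affine in $\Pi'$, and (8) applied to $\Pi_0+\Pi$ gives $\varphi_m(\Pi,\Pi)\le4$.

It is also continuous in $\Pi$. Indeed, for fixed $i$ and $n$, the functions $(j,f)\mapsto\mathbf 1\{j=i\}\int hf^n\,d\mu^n$ with $|h|\le1$ are uniformly bounded and uniformly Lipschitz. By Proposition 2, weak convergence of $\Pi$ therefore implies convergence of each $q_i^n$ in $L^1(\mu^n)$. The posteriors of $\Pi_0+\Pi$ then converge in $P_f$-probability for every $(i,f)\in\Theta_0$. Two applications of bounded convergence give the continuity.

By Proposition 1, the closed sets

$$\{\Pi\in\mathcal K:\varphi_m(\Pi,\Pi')\le4\text{ for all }\Pi'\in\mathcal K\}$$

are nonempty. They decrease in $m$, so they have a common point $\Pi^*$. Take $\Pi'$ to be the point mass of weight $1/\lambda(i,f)$ at $(i,f)$, and let $m\to\infty$. This proves (7) for $\Pi_0+\Pi^*$. Normalizing this measure does not change its posterior. □

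### A.2. Construction of the Bids

Counting changes of mind as a measure of complexity is an idea from inductive inference [22]. We use an expected count that can be estimated from the examples.

Fix an integer $b\ge1$, and put $r:=64b$. A *comparison at level $s\ge2$* makes one run of $S_s$ and one run of $S_{s-1}$, and returns 1 if they differ and 0 otherwise. A comparison at level 1 returns 0. Let $h_s\in[0,1]$ be the mean of a comparison at level $s$ under $f$, and put $H_t:=\sum_{s\le t}h_s$.

We read the examples in stages $t=1,2,\dots$. Stage $t$ computes three quantities, all from fresh blocks.

1. $K_t$ is the vote of $r$ runs of $S_t$.
2. $\hat H_t$ is the sum over $s\le t$ of the average of $r(t-s+1)^2$ comparisons at level $s$.
3. $U_t$ is determined by $r$ further comparisons at level $t$. Call stage $t$ *forced* if $t=1$ or $\gamma_t>\gamma_{t-1}$. Put $U_t:=1$ if the stage is forced or one of these comparisons returns 1, and $U_t:=0$ otherwise.

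All of these variables are independent. Stage $t$ bids

$$B_t:=U_t\,\gamma_t\,e^{b\hat H_t}$$

for the structure $K_t$. Let $R_n(i)$ be the sum of the bids for $i$ in the stages completed within $n$ examples. It is bounded for each $n$, because $0\le\hat H_t\le t$.

Since $n_s\le2^{s-t}n_t$ for $s\le t$ and $\sum_{k\ge0}(k+1)^22^{-k}=12$, stage $t$ uses at most $27rn_t$ examples. The first $t$ stages thus use at most $54rn_t$ examples. Hoeffding's lemma and $\sum_{k\ge1}k^{-2}\le2$ give

$$E_fe^{a(\hat H_t-H_t)}\le e^{a^2/(4r)}\qquad(a\in\mathbb R).\tag{9}$$

For $c\in\{1,2,4,\dots\}$, let $F_c$ be the closure of $\{(\kappa(f),f):f\in\mathcal P,\ \gamma_{u(f)}\le c\}$. It is compact by assumption. Put $J(j,f):=\min\{c:(j,f)\in F_c\}$ and

$$\lambda(j,f):=e^{-b/16}J(j,f)+\sum_tE_f[B_t\mathbf 1\{K_t\ne j\}].$$

Each term of the series is nonnegative and continuous in $(j,f)$, and $J\ge1$ has compact sublevel sets. Hence $\lambda$ is lower semicontinuous, bounded away from zero, and has compact sublevel sets. The series equals $\sum_{i\ne j}E_fR_\infty(i)$.

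We show next that $\lambda(\kappa(f),f)<\infty$ for $f\in\mathcal P$. Lemma 3 then applies. The measure it provides is carried by $\bigcup_cF_c$, so it is a prior in the sense of Section 2.1.

### A.3. The Wrong Bids Are Small

Fix $f\in\mathcal P$, and write $i:=\kappa(f)$, $u:=u(f)$, $H:=H_u$ and $\varepsilon_t:=P_f(S_t\ne i)$. By independence and (9),

$$E_f[B_t\mathbf 1\{K_t\ne i\}]\le e^{b/256}\,\gamma_t\,P_f(U_t=1)\,e^{bH_t}\,P_f(K_t\ne i).\tag{10}$$

Suppose first that $t\le u$, and consider independent runs of $S_t,\dots,S_u$. If the first is wrong, then either the last is wrong or two consecutive runs differ. Thus $\varepsilon_t\le1/16+H-H_t$, and (2) gives

$$H-H_t\le\tfrac1{16}\quad\Longrightarrow\quad P_f(K_t\ne i)\le2^{-r/2}.\tag{11}$$

If instead $H-H_t>1/16$, then $e^{-(b-1)(H-H_t)}\le2e^{-b/16}$. In both cases,

$$e^{bH_t}P_f(K_t\ne i)\le2e^{bH-b/16}\,e^{H_t-H}.$$

The forced stages $t\le u$ have distinct values of $\gamma_t$, whose sum is at most $2\gamma_u$. At the other stages, $P_f(U_t=1)\le rh_t$. Since $h_t\le1$,

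$$\sum_{t\le u}h_te^{H_t-H}\le e\int_0^He^{y-H}dy\le3 .$$

The terms (10) with $t\le u$ therefore sum to at most $(4+6r)\gamma_ue^{bH-b/16+b/256}$.

Suppose now that $t>u$. We have $h_s\le\varepsilon_s+\varepsilon_{s-1}$, so (3) gives $H_t\le H+1/8$. Also $4\varepsilon_t\le1/4$, so (2) gives $P_f(K_t\ne i)\le16\varepsilon_t2^{-r}$. By (3), the terms (10) with $t>u$ sum to at most

$$2^{-r}e^{bH+b/8+b/256}\le e^{bH-b/16+b/256}.$$

Finally, $J(i,f)\le\gamma_u$ and $H\ge0$. Adding the three contributions, we obtain

$$\lambda(i,f)\le7r\,\gamma_u\,e^{bH-3b/64}.\tag{12}$$

### A.4. The Correct Bid Is Large

Let $\sigma$ be the last stage $t\le u$ with $U_t=1$. It exists because stage 1 is forced, and $\gamma_\sigma=\gamma_u$ because every increase of $\gamma_t$ forces a stage.

If there is an $s\le u$ with $H-H_s>1/64$, take the largest one. The event $H-H_\sigma>1/64$ requires $U_t=0$ for all $s<t\le u$. Hence

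$$P_f(H-H_\sigma>1/64)\le\prod_{s<t\le u}(1-h_t)^r\le e^{-r/64}=e^{-b}.$$

If there is no such $s$, this probability is zero.

The index $\sigma$ is independent of all $K_t$ and $\hat H_t$. Condition on $\sigma=t$ with $H-H_t\le1/64$. By (11), $K_t\ne i$ has probability at most $2^{-r/2}$. By (9), $\hat H_t<H_t-1/64$ has probability at most $e^{-r/64^2}=e^{-b/64}$. Thus, with probability at least $1-3e^{-b/64}$,

$$R_n(i)\ge\gamma_ue^{bH-b/32}\qquad\text{for all }n\ge54rn_u.\tag{13}$$

Now take the prior of Lemma 3, and let $V:=\sup_nR_n(i)(1-\pi_n(i))^2$. By (7), (12) and Markov's inequality,

$$P_f\big(V>\delta^2\gamma_ue^{bH-b/32}\big)\le28r\,\delta^{-2}e^{-b/64}.$$

Together with (13), this shows that $\pi_n(i)\ge1-\delta$ for all $n\ge54rn_u$, except with probability at most $(3+28r\delta^{-2})e^{-b/64}$. This is at most $\delta$ for $b=\lceil C\log(1/\delta)\rceil$ with a large universal $C$. The choice of $b$ does not depend on $f$, and $54rn_u=3456\,b\,n_u$. This proves the bound on $\tau_\delta(f)$.

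Finally, suppose that $\gamma_t\to\infty$. There are then infinitely many forced stages, and $B_t\ge\gamma_t$ at each of them. By Section A.3, $\sum_tP_f(K_t\ne i)<\infty$, so almost surely $K_t=i$ for all large $t$. Hence $R_n(i)\to\infty$ almost surely. Since $V<\infty$ almost surely by (7), we have $\pi_n(i)\to1$. This completes the proof of Lemma 2. □

## References

1. Hannan, E.J.; Quinn, B.G. The determination of the order of an autoregression. *J. R. Stat. Soc. B* **1979**, *41*, 190–195.
2. Suzuki, J. Consistency of learning Bayesian network structures with continuous variables: An information theoretic approach. *Entropy* **2015**, *17*, 5752–5770.
3. Sutherland, D.J. Conditional independence is not (quite) pointwise testable. arXiv:2609.24221, 2026.
4. Boeken, P.; Skapinakis, E.; Genin, K.; Mooij, J.M. Topological criteria for hypothesis testing with finite-precision measurements. arXiv:2601.13946, 2026.
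5. Neykov, M.; Balakrishnan, S.; Wasserman, L. Minimax optimal conditional independence testing. *Ann. Stat.* **2021**, *49*, 2151–2177.
6. Robbins, H. Statistical methods related to the law of the iterated logarithm. *Ann. Math. Stat.* **1970**, *41*, 1397–1409.
7. Van der Pas, S.; Grünwald, P. Almost the best of three worlds: Risk, consistency and optional stopping for the switch criterion in nested model selection. *Stat. Sin.* **2018**, *28*, 229–253.
8. Ghosal, S.; Lember, J.; van der Vaart, A. Nonparametric Bayesian model selection and averaging. *Electron. J. Stat.* **2008**, *2*, 63–89.
9. Aragam, B. Greedy equivalence search for nonparametric graphical models. arXiv:2406.17228, 2024.
10. Ritov, Y.; Bickel, P.J.; Gamst, A.C.; Kleijn, B.J.K. The Bayesian analysis of complex, high-dimensional models: Can it be CODA? *Stat. Sci.* **2014**, *29*, 619–639.
11. Kleijn, B.J.K. Frequentist validity of Bayesian limits. *Ann. Stat.* **2021**, *49*, 182–202.
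12. Hoffmann, M.; Rousseau, J.; Schmidt-Hieber, J. On adaptive posterior concentration rates. *Ann. Stat.* **2015**, *43*, 2259–2295.
13. Ryabko, D. On finding predictors for arbitrary families of processes. *J. Mach. Learn. Res.* **2010**, *11*, 581–602.
14. Fan, K. A minimax inequality and applications. In *Inequalities III*; Shisha, O., Ed.; Academic Press: New York, NY, USA, 1972; pp. 103–113.
15. Bogachev, V.I. *Measure Theory*, Volume II; Springer: Berlin, Germany, 2007.
16. Lauritzen, S. Total variation convergence preserves conditional independence. *Stat. Probab. Lett.* **2024**, *214*, 110200.
17. Farrell, R.H. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Stat.* **1964**, *35*, 36–72.
18. Ingster, Y.I.; Suslina, I.A. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*; Springer: New York, NY, USA, 2003.
19. Vershynin, R. *High-Dimensional Probability*; Cambridge University Press: Cambridge, UK, 2018.
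20. Levin, L.A. Uniform tests of randomness. *Sov. Math. Dokl.* **1976**, *17*, 337–340.
21. Müller, U.K.; Norets, A. Coverage inducing priors in nonstandard inference problems. *J. Am. Stat. Assoc.* **2016**, *111*, 1233–1241.
22. Kelly, K.T. Ockham's razor, empirical complexity, and truth-finding efficiency. *Theor. Comput. Sci.* **2007**, *383*, 270–289.
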